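# A Short Proof of the Guarantees for Joint Optimization and Variable Selection of Gaussian Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

A Gaussian process (GP) sample that depends on only $d$ out of $D$ variables can be optimized at a cost that grows logarithmically with $D$. Chen, Castro and Krause showed this for Hierarchical Diagonal Sampling followed by GP-UCB. We give a short proof of their recovery and regret guarantees. The main step inspects the sample path on a randomly shifted grid, and shows that a quarter of all finite differences exceed a fixed size. A Chernoff bound and a union bound then complete the analysis of variable selection. The argument also lowers the number of samples per test to a single logarithm.

## 1. Introduction

We study the maximization of a noisy function on $[-1,1]^D$ that is drawn from a GP and depends on $d\ll D$ unknown coordinates. Chen, Castro & Krause (2012), henceforth CCK, locate these coordinates by Hierarchical Diagonal Sampling (HDS) and then optimize over them. Their main result is a recovery guarantee for HDS (their Theorem 3.3), together with the regret bound that it yields (their Theorem 4.1).

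Their route to recovery has three parts:

- a non-central $\chi^2$ test for bounded differences;
- a lower bound on the variance of a difference, which deteriorates as the bandwidth shrinks;
- an analysis of how testing errors alter the search tree.

In this paper we bound a *quantile* of the difference instead of its variance. The bound needs only Markov's inequality and the height of a normal density. Once it is available, the test needs no upper bound on the function. Each test is then so reliable that we never have to analyze a tree containing an error.

We keep CCK's algorithm and bandwidth hypothesis, and use none of their intermediate results. Three details of their statements need repair, and we explain each where it arises. They are a constant factor in the sample count, a misprint in the constant $C_1$, and the assumption that a Gaussian function obeys a deterministic bound.

**Related Work** The only earlier proof we know is that of CCK. Its details are in an extended version that we were unable to consult, so our comparison is with the statements and proof outlines in the published paper. Hellsten et al. (2023) later proposed a different group testing algorithm for the same task.

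Our tools have precedents in the study of small ball and persistence probabilities. Restricting a process to a grid and bounding the least eigenvalue of its covariance is a standard device (see Priya, 2020). Weber (2011) discusses diagonal dominance in this context, and also bounds lower tails of integrals of a path through the decoupling inequality of Klein, Landau and Shucker. Splitting off a component that is i.i.d. on a lattice appears in Feldheim & Feldheim (2013). We combine these grid devices with averaging over a shift.

The analysis of GP-UCB is due to Srinivas et al. (2010), and its version in expectation follows Russo & Van Roy (2014). CCK import this step. We prove it in the appendix only in order to cover their exact choice of parameters.

## 2. Model and Problem Statement

Let $D\ge2$, and let $\mathcal A\subseteq\{1,\dots,D\}$ be a set of $d\ge1$ *active* variables. The function $f$ is a centered GP on $[-1,1]^D$ with kernel
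$$K(\mathbf x,\mathbf x')=\sigma_s^2\exp\Big(-\sum_{i\in\mathcal A}(x_i-x_i')^2/b^2\Big),$$
taken in its version with smooth paths. Each evaluation returns $f(\mathbf x_t)$ plus independent $\mathcal N(0,\sigma^2)$ noise. The regret after $T$ evaluations is $R_T=\sum_{t\le T}[\max f-f(\mathbf x_t)]$.

We write $\log$ for the base-2 logarithm and $\ln$ for the natural one, and set
$$L=\lceil\log D\rceil,\qquad \lambda=\min\Big\{\frac1{10},\ \frac{\sigma_s^2}{2^{21}\sigma^2}\Big\},\qquad \kappa=\sigma_s+\frac1{\sigma_s}.$$
No effort is made to optimize constants.

## 3. Variable Selection

### 3.1. Hierarchical Diagonal Sampling

Fix a binary tree of depth $L$ whose root is $\{1,\dots,D\}$, and in which every node other than a singleton is split as evenly as possible. Fix also a background vector, independent of $f$. For a node $I$, let $f_I(z)$ be the value of $f$ when all coordinates in $I$ equal $z\in[-1,1]$ and the others take their background values.

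If $I$ misses $\mathcal A$, then $f_I$ is constant. Otherwise we call $I$ *active*, and $f_I$ is a centered GP with kernel
$$\sigma_s^2\exp\big(-(z-z')^2/h^2\big),\tag{1}$$
where $h=b/\sqrt{|I\cap\mathcal A|}\le b$.

HDS tests the root, and goes on to test both children of every accepted node. It outputs the accepted singletons.

### 3.2. Finite Difference Testing

To test a function $g=f_I$, draw $n$ independent pairs $(x_i,x_i')$ uniformly from $[-1,1]^2$. From the noisy values $y$ of $g$, form CCK's statistic
$$X_n=\frac1{2\sigma^2}\sum_{i=1}^n[y(x_i)-y(x_i')]^2 .$$
Accept the node if $X_n>(1+4\lambda)n$.

The test should succeed as soon as a fixed share of the differences are not tiny. Accordingly, call $g$ *spread* if, for independent uniform $x,x'\in[-1,1]$,
$$P_{x,x'}\big(|g(x)-g(x')|>\sigma_s/128\big)\ge1/4 .$$

**Proposition 3.1.** *Fix $g$. If $g$ is constant, the test accepts with probability at most $e^{-2n\lambda^2}$. If $g$ is spread, it rejects with probability at most $e^{-2n\lambda^2}$.*

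*Proof.* The statistic is a sum of $n$ independent copies of $(\mu+\xi)^2$, where $\mu=(g(x)-g(x'))/(\sqrt2\sigma)$ and $\xi$ is an independent standard normal.

If $g$ is constant, then $\mu=0$ and $\mathbb E e^{\lambda\xi^2}=(1-2\lambda)^{-1/2}\le e^{\lambda+2\lambda^2}$. Markov's inequality for $e^{\lambda X_n}$ gives the first claim.

If $g$ is spread, then $\mu^2\ge64\lambda$ with probability at least $1/4$. On that event, the inequality $1-e^{-u}\ge u/(1+u)$ gives
$$1-e^{-\lambda\mu^2/(1+2\lambda)}\ge\frac{64\lambda^2}{1+2\lambda+64\lambda^2}\ge32\lambda^2 .$$
Integrating over $\xi$ first, we obtain
$$\mathbb E e^{-\lambda(\mu+\xi)^2}=\frac{\mathbb E e^{-\lambda\mu^2/(1+2\lambda)}}{\sqrt{1+2\lambda}}\le(1-8\lambda^2)\,e^{-\lambda+\lambda^2}\le e^{-\lambda-7\lambda^2}.$$
Markov's inequality for $e^{-\lambda X_n}$ bounds the probability of rejection by $e^{-3n\lambda^2}$. ∎

It remains to see that GP samples are spread. A path that is not spread spends most of its time in one narrow window, so most of its values on a typical grid nearly coincide. This is unlikely, because grid values a bandwidth apart contain independent components.

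**Theorem 3.2.** *Let $0<\delta\le1/6$, and let $g$ be a centered GP on $[-1,1]$ with kernel (1), where $h\le2/\ln^2(1/\delta)$. Then $g$ is spread with probability at least $1-\delta$.*

*Proof.* By scaling, take $\sigma_s=1$. Put $\ell=\ln(1/\delta)>\sqrt2$ and $k=\lceil\ell/2\rceil$. We have $k=1$ if $\ell\le2$, and $k\le\ell$ otherwise. In both cases $k\le\ell^2/2\le1/h$.

Draw $u$ uniformly from $[0,1/k)$, independently of $g$, and consider the grid
$$z_j=-1+u+j/k,\qquad 0\le j<2k .$$
Let $E$ be the event that some $k+1$ of the $2k$ values $g(z_j)$ lie within $1/64$ of one another.

*If $g$ is not spread, then $E$ is likely.* Fix such a $g$. For some $x'$, the interval $J$ of length $1/64$ centered at $g(x')$ contains $g(x)$ for more than three quarters of all $x$. Averaged over $u$, the number of grid values outside $J$ is therefore less than $k/2$. By Markov's inequality this number is less than $k$ with probability at least $1/2$, and then $E$ occurs. Hence
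$$P(g\text{ is not spread})\le2P(E).$$

*The event $E$ is rare.* Now fix $u$. The grid spacing is at least $h$, so the covariance matrix $\Sigma$ of the grid values has unit diagonal and off-diagonal row sums at most $2\sum_{j\ge1}e^{-j^2}<4/5$. Thus $\Sigma-\frac15\mathbf I$ is diagonally dominant, and so positive semidefinite. In distribution we may therefore write
$$g(z_j)=V_j+\eta_j,$$
where the $\eta_j$ are i.i.d. $\mathcal N(0,1/5)$ and independent of the Gaussian vector $V$. The density of $\eta_j$ is at most $\sqrt{5/(2\pi)}<1$.

Choose $k+1$ indices, and condition on $V$ and on the $\eta_j$ of the first index. The other $k$ values are then independent. Each falls within $1/64$ of the first value with probability at most $1/32$. Summing over the choices of indices,
$$2P(E)\le2\binom{2k}{k+1}32^{-k}\le4^k\,32^{-k}\le e^{-2k}\le\delta .\qquad∎$$

In particular, the variance of $g(x)-g(x')$ given $g$ is at least $2^{-16}\sigma_s^2$ with probability at least $1-\delta$. Applied with $\delta/8$, this contains CCK's Theorem 3.1, and removes its loss of order $h^2/\log(1/(h\delta))$.

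### 3.3. Accuracy and Sample Complexity

We can now prove the recovery guarantee. Let $N$ be the number of evaluations made by HDS.

**Theorem 3.3.** *Let $0<\epsilon\le1$ and $\delta=\epsilon/(6dL)$, and assume $b\le2/\ln^2(1/\delta)$. Run HDS with any fixed number*
$$n\ge n_0=\Big\lceil\frac{\ln(1/\delta)}{2\lambda^2}\Big\rceil$$
*of pairs per node. With probability at least $1-\epsilon$, it outputs exactly $\mathcal A$ and $N\le6ndL$.*

*Proof.* Imagine that the data for every node are drawn in advance. Call a node *relevant* if it is the root or a child of an active node. Each level has at most $d$ active nodes, so at most $1+2dL\le3dL$ nodes are relevant.

By Proposition 3.1 and Theorem 3.2, the test at any given node errs with probability at most $2\delta$. So all relevant tests are correct with probability at least $1-6dL\delta=1-\epsilon$. In that case HDS visits exactly the relevant nodes, spends $2n$ evaluations on each, and outputs $\mathcal A$. ∎

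For a fixed signal-to-noise ratio, $O(dL\ln(6dL/\epsilon))$ evaluations therefore suffice. The bandwidth hypothesis is CCK's. Reading its logarithm in base 2 would only make it more restrictive.

**The Original Parameters:** CCK put $\alpha=(\epsilon/(2D))^{1/L}$ and, for suitable constants $c_1,c_2$,
$$B_\epsilon=\frac{\sigma_s^2b^2}{4096c_2^2\log\frac{4c_1}{b\delta}},\qquad A_\epsilon=\max\Big\{2,\frac{16(1+\sqrt{1+B_\epsilon})^2}{B_\epsilon^2},\frac8{B_\epsilon^2}\Big\},$$
$$N_\epsilon=A_\epsilon dL\Big(4+\frac{\log(1/\epsilon)}L\Big).$$
They assert recovery with probability at least $1-\epsilon$ and $N<N_\epsilon$.

Take $c_1=1$ and $c_2^2=\kappa\sigma_s^2/(4096\lambda)$, which depends only on $\sigma$ and $\sigma_s$. Since $b<1$,
$$A_\epsilon\ge\frac{64}{B_\epsilon^2}\ge\frac{64\kappa^2\ln^2(1/\delta)}{\lambda^2b^4}\ge64n_0.\tag{2}$$
For every $n$ with $n_0\le n\le A_\epsilon/2$, Theorem 3.3 thus gives recovery with $N\le3A_\epsilon dL<N_\epsilon$. Their further assumption $\alpha<1/4$ is not needed.

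Theorem 3.3 also covers their own sample size, $n=\lceil A_\epsilon\log(2/\alpha)\rceil$. Since $\log(2/\alpha)\le3+\log(1/\epsilon)/L$, it gives recovery with $N<6N_\epsilon$. For this $n$ some extra constant is unavoidable. If $d=1$ and $D=2^L$, every successful run tests at least $2L+1$ nodes, each with more than $A_\epsilon(2+\log(1/\epsilon)/L)$ pairs. The total exceeds $N_\epsilon$ whatever $c_1$ and $c_2$ are.

## 4. Optimization

When HDS stops, GP-UCB is started afresh on the selected coordinates. Let $\mu_t$ and $v_t$ be the posterior mean and standard deviation after $t$ evaluations of this second phase. The next point $\mathbf x_{t+1}$ maximizes $U_t=\mu_t+\sqrt{\beta_t}\,v_t$. For $\delta_o\in(0,1)$, CCK's schedule is
$$\beta_t=2\ln\frac{2\pi^2t^2}{3\delta_o}+2d\ln m_t,\qquad m_t=\frac{2t^2d\sigma_s}b\sqrt{\ln\frac{4d}{\delta_o}} .$$
The first point is arbitrary, and a negative $\beta_t$ is replaced by zero.

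Let $\gamma_T$ be the maximum of $\frac12\ln\det(\mathbf I+\sigma^{-2}\mathbf K)$ over kernel matrices $\mathbf K$ of $T$ points, and put
$$C_1=\frac{8\sigma_s^2}{\ln(1+\sigma_s^2/\sigma^2)},\qquad A_T'=\sqrt{C_1\beta_T\gamma_T},\qquad t_0=\lceil10d/b+\kappa\rceil .$$
For $\sigma_s=1$ this is the constant $8/\ln(1+\sigma^{-2})$ of Srinivas et al. (2010). CCK quote it with $b$ in place of $\sigma$, which we take to be a misprint.

The usual GP-UCB bound takes the following form, proved in the appendix.

**Proposition 4.1.** *Let $b\le1$, and run GP-UCB on the true set $\mathcal A$. There is a random variable $Z\ge0$, with $\mathbb EZ\le1$ and $P(Z>1)\le\delta_o$, such that for all $T$*
$$\sum_{t_0<t<T}[\max f-f(\mathbf x_{t+1})]\le A_T'\sqrt T+Z .$$

CCK assume that no evaluation has regret above a constant $C_0$. For a Gaussian $f$ this cannot hold almost surely, so we work on the event $\mathcal B=\{\max f-\min f\le C_0\}$. As in their paper, the bandwidth hypothesis is inherited from the recovery guarantee.

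**Theorem 4.2.** *Let $T\ge1$. Run HDS as in Theorem 3.3 with $\epsilon=1/T$, followed by GP-UCB, and put $M=6ndL+t_0+1$. There are an event $F$ with $P(F)\le1/T$, and a variable $Z$ as in Proposition 4.1, such that on $\mathcal B$*
$$R_T\le A_T'\sqrt T+Z+(M+T\mathbf 1_F)\,C_0.\tag{3}$$
*If $n\le A_\epsilon/2$, then $M+1\le N_\epsilon$ and*
$$\mathbb E[R_T\mathbf 1_{\mathcal B}]\le A_T'\sqrt T+(N_\epsilon+1)C_0+2.\tag{4}$$
*The same bound then holds for $\mathbb E[R_T\mid\mathcal B]$, provided $P(\mathcal B)\ge1/2$.*

*Proof.* Let $F$ be the event that the conclusion of Theorem 3.3 fails. On $F\cap\mathcal B$ we use $R_T\le TC_0$.

Apply Proposition 4.1 to a copy of GP-UCB that is told $\mathcal A$ and receives the same noise as the second phase. Outside $F$ the two runs coincide, so we never need to condition $f$ on the success of HDS. Charge $C_0$ to each evaluation of HDS and to each of the next $t_0+1$ evaluations. Proposition 4.1 bounds the remaining regret, which proves (3).

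By (2), $t_0+2\le A_\epsilon d$. So $n\le A_\epsilon/2$ implies $M+1\le4A_\epsilon dL\le N_\epsilon$. Finally, the random part $Z+TC_0\mathbf 1_F$ of (3) is nonnegative and has mean at most $1+C_0$. Conditioning on an event of probability at least $1/2$ at most doubles this mean. ∎

Inequality (4) is CCK's regret bound without their extra term $N_\epsilon C_0/T$, and it needs no exceptional event. Their form with confidence $1-\delta_o$ is also contained in (3), since $Z\le1$ with that probability.

With $n=n_0$ and fixed $\sigma,\sigma_s$, the overhead is $M=O(dL\ln(6dLT)+d/b)$. For a fixed kernel, $\gamma_T=O((\ln T)^{d+1})$ by Theorem 5 of Srinivas et al. (2010), which gives the rate $A_T'=O((\ln T)^{d/2+1})$ stated by CCK. Here, as there, the constant in this rate depends on $b$.

## 5. Conclusions

We derived the guarantees for HDS from one property of the prior: with high probability, a quarter of the finite differences along an active diagonal exceed $\sigma_s/128$. A shifted grid proves this property without any estimate on the smoothness or size of the path. The kernel enters only through the diagonal dominance of its matrix on that grid, so the same proof of recovery applies to other kernels whose correlations decay equally fast.

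## Appendix. Proof of Proposition 4.1

View $f$ as a function on $[-1,1]^d$. We use two classical facts about continuous centered Gaussian processes $X,Y$ on a compact set (Adler & Taylor, 2007, Chapter 2).

- *Sudakov–Fernique.* If $\mathbb E(X_p-X_q)^2\le\mathbb E(Y_p-Y_q)^2$ for all $p,q$, then $\mathbb E\sup X\le\mathbb E\sup Y$.
- *Borell–TIS.* If all variances of $X$ are at most $w$, then $P(\sup X>\mathbb E\sup X+\sqrt{2wu})\le e^{-u}$ for $u>0$.

**Smoothness:** Let $\Lambda=\sup\|\nabla f\|_1$. The spectral measure of $f$ is $\sigma_s^2$ times the law of $\omega\sim\mathcal N(0,2b^{-2}\mathbf I)$. Hence
$$\mathbb E\big(\partial_jf(\mathbf x)-\partial_jf(\mathbf x')\big)^2\le\sigma_s^2\,\mathbb E\big[\omega_j^2\langle\omega,\mathbf x-\mathbf x'\rangle^2\big]\le12\sigma_s^2b^{-4}\|\mathbf x-\mathbf x'\|_2^2 .$$
Compare $\pm\partial_jf$ with the linear process $\sqrt{12}\,\sigma_sb^{-2}\langle\boldsymbol\xi,\mathbf x\rangle$, where $\boldsymbol\xi\sim\mathcal N(0,\mathbf I)$. This gives $\mathbb E\sup(\pm\partial_jf)\le3\sigma_sd/b^2$. Since $\sup|X|\le|X_0|+\sup X+\sup(-X)$, and $\partial_jf(0)$ has variance $2\sigma_s^2/b^2$, we get $\mathbb E\Lambda\le8\sigma_sd^2/b^2$.

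Moreover, $\Lambda$ is the supremum of the variables $\langle\mathbf s,\nabla f(\mathbf x)\rangle$ with $\mathbf s\in\{\pm1\}^d$, each of variance $2d\sigma_s^2/b^2$. Set $\Lambda_0=10\sigma_sd^2b^{-2}\sqrt{\ln(4d/\delta_o)}$. Using Borell–TIS with $u=\ln(4d/\delta_o)$, we have
$$\mathbb E\Lambda\le\tfrac45\Lambda_0,\qquad P(\Lambda>\Lambda_0)\le\delta_o/4 .$$

**One Round:** Let $t>t_0$, so that $m_t\ge1$. Cut the domain into $\lfloor m_t\rfloor^d$ equal cubes, and let $G_t$ be the set of their centers. Then $\max f\le\max_{G_t}f+2\Lambda/m_t$. Define
$$W_t=\sum_{\mathbf z\in G_t}\big(f-U_t\big)_+(\mathbf z)+\big(\mu_t-\sqrt{\beta_t}\,v_t-f\big)_+(\mathbf x_{t+1}).$$
Because $\mathbf x_{t+1}$ maximizes $U_t$,
$$\max f-f(\mathbf x_{t+1})\le2\sqrt{\beta_t}\,v_t(\mathbf x_{t+1})+W_t+2\Lambda/m_t.\tag{5}$$

**Summation:** The variable $W_t$ has at most $2m_t^d$ terms. Given the past, each is distributed as $v(\xi-\sqrt{\beta_t})_+$, with $0\le v\le\sigma_s$ and $\xi$ standard normal. Such a term is nonzero with probability at most $\frac12e^{-\beta_t/2}$, and has mean at most $\frac12\sigma_se^{-\beta_t/2}$. Also
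$$\sum_{t>t_0}m_t^de^{-\beta_t/2}=\sum_{t>t_0}\frac{3\delta_o}{2\pi^2t^2}\le\frac{\delta_o}{6t_0}.$$
As $t_0\ge\sigma_s$, the sum $W=\sum_{t>t_0}W_t$ satisfies $\mathbb EW\le1/6$ and $P(W>0)\le\delta_o/6$. As $t_0\ge10d/b$, we also have $\sum_{t>t_0}2\Lambda/m_t\le\Lambda/\Lambda_0$. So the last two terms of (5) sum to at most $Z=W+\Lambda/\Lambda_0$, which has the required mean and tail.

For the first term, concavity of the logarithm gives $4v^2\le\frac{C_1}2\ln(1+v^2/\sigma^2)$ whenever $0\le v\le\sigma_s$. Let $\mathbf K$ be the kernel matrix of $\mathbf x_1,\dots,\mathbf x_T$. Taking successive Schur complements,
$$\prod_{t=0}^{T-1}\big(1+v_t^2(\mathbf x_{t+1})/\sigma^2\big)=\det(\mathbf I+\sigma^{-2}\mathbf K).$$
Therefore $\sum_{t<T}4v_t^2(\mathbf x_{t+1})\le C_1\gamma_T$. By Cauchy–Schwarz and $\beta_t\le\beta_T$, the first terms of (5) sum to at most $A_T'\sqrt T$. ∎
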